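\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\adj}{\mathrm{adj}}
\newcommand{\one}{\mathbf{1}}

\title{Normal-score p-values for maxima of correlated chi-square statistics:
validity up to a factor $1.1$ with many degrees of freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likelihood ratio tests for a change point in $q$ independent Gaussian features
lead to the maximum of $m$ correlated $\chi^2_q$ statistics. Barnett (2023)
estimates its p-value by transforming each statistic to a normal score and
treating the scores as jointly Gaussian. For unrestricted correlations, Gaussian
approximation theory applies at level $\alpha$ when $\log(m/\alpha)$ is of
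smaller order than $q^{1/3}$. We show that the normal-score test keeps its level,
up to a small factor, far beyond this range. There is an absolute constant $c>0$
such that, if $\log m\le cq$, the test of nominal level $\alpha\le0.1$ has size at
most $1.1\alpha$. The correlation matrix of the underlying contrasts is known but
arbitrary, and $\alpha$ may be arbitrarily small. The guarantee is necessarily
one-sided, since within this range the estimated p-value can tend to one under
the null hypothesis. The proof compares the integrated distribution functions of
the two minimum p-values and then removes the integral by Ehrhard's inequality.
\end{abstract}

\section{Introduction}

This paper asks whether the p-value of a maximum of dependent chi-square
statistics can safely be computed from a multivariate normal distribution. The
question comes from smartphone monitoring of patients, where $q$ behavioral
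features are scanned every day for a recent change in mean. Daily testing forces
small significance levels, at which direct simulation of the null distribution
is expensive. Barnett (2023) proposed to map each $\chi^2_q$ statistic to a
standard normal score and to integrate a multivariate normal density with the
correlations of these scores. Each margin is then exact, but the joint law is
not. His simulations at the $0.05$ level found the test slightly conservative,
and no bound on its size was given. Similar multivariate normal adjustments are
used for correlated tests in genetics (Conneely and Boehnke, 2007).

Several other routes to the p-value are known. Tail approximations for
multivariate scans (Zhang et al., 2010; Siegmund, Yakir, and Zhang, 2011) are
asymptotic and are derived separately for each family of windows. Exact
recursions are available when the statistics form a Markov chain (Jennison and
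Turnbull, 1991). That structure is lost when both the monitoring day and the
candidate change day vary, and in this setting Martin, Satterthwaite, and Barnett
(2026) calibrate by simulation. The Gaussian correlation inequality (Royen, 2014)
validates the \v{S}id\'ak correction under every correlation structure, but that
correction makes no use of the dependence. Gordon's (1985) inequalities compare
the maximum with a Gaussian process having a different covariance, and Han (2022)
uses them to obtain sharp first-order bounds for sample covariance matrices.
Tropp (2025) gives a one-sided Gaussian comparison for the smallest eigenvalue of
such matrices. Neither result controls a tail probability to within a factor
close to one.

The closest general theory is the high-dimensional central limit theorem of
Chernozhukov, Chetverikov, and Kato (2013), applied to the sum over features. For
unrestricted correlations, Chernozhukov et al.\ (2026) bound the absolute error by
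$q^{-1/2}(\log m)^{3/2}$, and Chernozhukov and Chetverikov (2026) obtain vanishing
relative error when $\log(qm/\alpha)=o(q^{1/3})$, in both cases up to factors of
$\log q$. Normal scores cannot extend two-sided accuracy to $\log m=o(q)$, as we
show by example. Our main result is that one-sided validity does extend that far,
up to a small factor. If $\log m\le cq$ and $\alpha\le0.1$, the size is at most
$1.1\alpha$, whatever the correlations and however small $\alpha$ is.

Section~\ref{sec:model} sets out the model and the estimated p-value, and
Section~\ref{sec:valid} states the bound on its size. Section~\ref{sec:compare}
gives the comparison of null distributions from which the bound follows.
Section~\ref{sec:limits} contains examples that delimit the result, and
Section~\ref{sec:disc} lists what remains open. All proofs are in the appendix.

\section{Model}\label{sec:model}

Under the null hypothesis the observations are $Y_{il}=\mu_i+\epsilon_{il}$ for
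features $i=1,\ldots,q$ and times $l=1,\ldots,n$, with independent standard normal
errors. Let $u_1,\ldots,u_m\in\mathbb R^n$ be unit vectors whose entries sum to
zero. Applying the same contrast to every feature gives
\begin{equation}\label{model}
U_k=Yu_k\in\mathbb R^q,\qquad Z_k=|U_k|^2,\qquad Q=\max_{k\le m}Z_k .
\end{equation}
Each $Z_k$ is $\chi^2_q$. The joint law depends only on $q$ and the correlation
matrix $R=(\rho_{jk})$, where $\rho_{jk}=\langle u_j,u_k\rangle$. We place no
condition on $R$, so $Z=(Z_1,\ldots,Z_m)$ is a general multivariate chi-square
vector in the sense of Krishnamoorthy and Parthasarathy (1951). Its correlation
matrix is
\[
\Sigma=(r_{jk}),\qquad r_{jk}=\rho_{jk}^2 .
\]
For a single change point, $u_k$ contrasts the means before and after time $k$,
and $r_{jk}=j(n-k)/\{k(n-j)\}$ for $j<k$. Scans over intervals and repeated scans
over many monitoring days also have the form \eqref{model}.

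Write $\bar F_q$ and $\bar\Phi$ for the upper tail functions of the $\chi^2_q$ and
standard normal laws, and $\phi$ for the normal density. Let $G\sim N(0,\Sigma)$.
The distribution functions of the smallest marginal p-value in the two models are
\[
H(t)=\pr\{\min_k\bar F_q(Z_k)\le t\},\qquad
H^*(t)=\pr\{\min_k\bar\Phi(G_k)\le t\}.
\]
The exact p-value of $Q$ is $H\{\bar F_q(Q)\}$. The normal-score estimate is
\[
\hat p=H^*\{\bar F_q(Q)\}.
\]
Throughout, $c$ and $C$ denote positive absolute constants that may change from
line to line.

\section{Validity of estimated p-values}\label{sec:valid}

\begin{theorem}\label{main}
There is an absolute constant $c>0$ such that, if $\log m\le cq$, then for every
correlation matrix $R$, under the null hypothesis,
\[
\pr(\hat p\le\alpha)\le1.1\,\alpha\qquad(0<\alpha\le0.1).
\]
Along any sequence with $\log m=o(q)$ and $\alpha\to0$,
\[
\limsup\frac{\pr(\hat p\le\alpha)}{\alpha}\le\frac{2}{e\log2}=1.0614\ldots
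\]
\end{theorem}

Under the condition of the theorem, rejecting when $1.1\hat p\le\alpha$ therefore
gives a test of level $\alpha$ for every $\alpha\le0.1$. Statistics may be nearly
or exactly duplicated, and $R$ may be singular. For a window of $w$ candidate days
scanned on each of $d$ monitoring days we have $m\le wd$, so the horizon may be
exponentially long in the number of features. Since $r_{jk}\ge0$, Slepian's (1962)
inequality shows that $\hat p$ never exceeds the \v{S}id\'ak p-value.

The version preferred by Barnett (2023) replaces $\Sigma$ by the correlation matrix
of the scores $Z_k^*=\bar\Phi^{-1}\{\bar F_q(Z_k)\}$. Theorem~\ref{main} covers
this version when that matrix is evaluated exactly. Indeed, $Z_k^*$ is an even
function of $U_k$ with mean zero and variance one, so its Hermite expansion gives
\[
\mathrm{cor}(Z_j^*,Z_k^*)=\sum_{l\ge1}c_l\rho_{jk}^{2l}\le r_{jk},
\qquad c_l\ge0,\quad\sum_lc_l=1 .
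\]
By Slepian's inequality, lowering the correlations can only increase $\hat p$.

\section{Comparison of the null distributions}\label{sec:compare}

The main step is a comparison of $H$ with $H^*$ after integration on the p-value
scale. Its constant tends to one.

\begin{theorem}\label{avg}
Let $\varepsilon=\{\log(2mq)/q\}^{1/4}$. If $\varepsilon\le c$, then for every $R$,
\[
\int_0^tH(u)\,du\le(1+C\varepsilon)\int_0^tH^*(u)\,du\qquad(0<t\le1/2).
\]
\end{theorem}

The scale of integration matters. Since $H^*$ is increasing, the right-hand
integral is at most $tH^*(t)$, with no assumption on how the tail of $\max_kG_k$
behaves beyond the critical value. An integral of tail probabilities over the
critical value itself has no such bound.

The proof interpolates between $Z$ and $G$, in the manner of Slepian, while the
threshold moves so that the marginal large deviation rate stays constant.
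Rotation invariance of the features bounds the derivative of the tail probability
below by two terms. One is nonnegative and comes from ties among three statistics
at the maximum. The other comes from ties between two statistics, and is a
derivative with respect to the threshold. Integration on the p-value scale means
weighting thresholds by a rapidly decreasing function, and after integration by
parts the second term then has the wrong sign. A further identity, together with
an inequality for three unit vectors, shows that the triple ties make up this
loss.

The next result removes the integral. For $0<p<1/2$, put
\[
\lambda(p)=\frac{\phi\{\bar\Phi^{-1}(p)\}}{p},\qquad
g(p)=\log2-\frac{0.15}{\lambda(p)^2},\qquad
\Gamma(p)=\frac{e^{g(p)-1}}{g(p)} .
\]

\begin{proposition}\label{ehr}
For all $q$, $m$ and $R$, if $t>0$ and $H(t)<1/2$, then
\[
H(t)\le\frac{\Gamma\{H(t)\}}{2t}\int_0^{2t}H(u)\,du .
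\]
\end{proposition}

Passing from an integrated bound to a bound on the size costs a factor $2$ for
general p-values (Meng, 1994). The cost is smaller here because $Q^{1/2}$ is a
convex function of Gaussian data, so that Ehrhard's (1983) inequality applies.

Very small levels are handled by a direct coupling, which needs no relation
between $m$ and $q$.

\begin{proposition}\label{far}
For all $q$, $m$ and $R$, and for $0<t<1$ with $L=\log(1/t)$,
\[
H(t)\le\left[1+Cm^2\exp\{-c\min(L,L^2/q)\}\right]H^*(t).
\]
\end{proposition}

\section{Limits of the normal-score approximation}\label{sec:limits}

\begin{proposition}\label{examples}
Let $q\to\infty$ with $q^{-1/2}\log m\to\infty$ and $\log m=o(q)$, and fix
$\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\rho_{jk}=1/2$ for all $j\ne k$, then $\hat p\to1$ in probability
under the null hypothesis.
\item[(ii)] If $R=I$, the test that compares $Q$ with the upper $\alpha$ quantile
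of $q+(2q)^{1/2}\max_kG_k$ has size tending to one.
\item[(iii)] In place of \eqref{model}, let $q$ be even and $Z_k=V_0+V_k$, where
$V_0,\ldots,V_m$ are independent $\chi^2_{q/2}$ variables. If $\hat p$ is computed
from the correlation matrix of $Z$, then $\hat p\to0$ in probability.
\end{enumerate}
\end{proposition}

By part (i), Theorem~\ref{main} cannot follow from a limit theorem, because the
true and the surrogate null laws may be asymptotically singular. Part (ii) shows
that the normal scores are needed. In part (iii), each statistic uses its own set
of $q$ features, half of which are shared. The margins are exact, and yet the
method fails completely. Theorem~\ref{main} thus depends on the fact that all the
statistics in \eqref{model} use the same features.

\section{Discussion}\label{sec:disc}

When $\log m\le cq$, the error of the normal-score method at conventional and
smaller levels is almost entirely in the safe direction, although it can be large.
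We do not know whether the factor $1.1$ can be replaced by $1$, or whether the
condition on $m$ can be dropped. We have not computed $c$, so the theorem does not
certify a particular small value of $q$. It also assumes independent Gaussian
features with known variances, and it does not account for Monte Carlo error in
the correlation matrix or in the normal integral. Unknown covariance between
features is the most pressing extension for monitoring studies.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Barnett, I. (2023). Non-asymptotic inference for multivariate change point
detection. arXiv:2304.04644.

Chernozhukov, V. and Chetverikov, D. (2026). High-dimensional moderate deviations
and Gaussian bootstrap over rectangles. arXiv:2612.11551.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2013). Gaussian approximations
and multiplier bootstrap for maxima of sums of high-dimensional random vectors.
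\emph{Annals of Statistics} \textbf{41}, 2786--2819.

Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026). Sharp
high-dimensional Gaussian approximations over rectangles without covariance
restrictions. arXiv:2611.21474.

Conneely, K. N. and Boehnke, M. (2007). So many correlated tests, so little time!
Rapid adjustment of P values for multiple correlated tests. \emph{American Journal
of Human Genetics} \textbf{81}, 1158--1168.

Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Mathematica
Scandinavica} \textbf{53}, 281--301.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications.
\emph{Israel Journal of Mathematics} \textbf{50}, 265--289.

Han, Q. (2022). Exact spectral norm error of sample covariance. arXiv:2207.13594.

Harremo\"es, P. (2016). Bounds on tail probabilities for negative binomial
distributions. \emph{Kybernetika} \textbf{52}, 943--966.

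Jennison, C. and Turnbull, B. W. (1991). Exact calculations for sequential $t$,
$\chi^2$ and $F$ tests. \emph{Biometrika} \textbf{78}, 133--141.

Krishnamoorthy, A. S. and Parthasarathy, M. (1951). A multivariate gamma-type
distribution. \emph{Annals of Mathematical Statistics} \textbf{22}, 549--557.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional
by model selection. \emph{Annals of Statistics} \textbf{28}, 1302--1338.

Martin, M. L., Satterthwaite, T. D., and Barnett, I. J. (2026). Sequential control
of false positives in online change point detection. arXiv:2607.15423.

Meng, X.-L. (1994). Posterior predictive $p$-values. \emph{Annals of Statistics}
\textbf{22}, 1142--1160.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended
to some multivariate gamma distributions. \emph{Far East Journal of Theoretical
Statistics} \textbf{48}, 139--145.

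Siegmund, D., Yakir, B., and Zhang, N. R. (2011). Detecting simultaneous variant
intervals in aligned sequences. \emph{Annals of Applied Statistics} \textbf{5},
645--668.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. \emph{Bell
System Technical Journal} \textbf{41}, 463--501.

Tropp, J. A. (2025). Comparison theorems for the minimum eigenvalue of a random
positive-semidefinite matrix. arXiv:2501.16578.

Zhang, N. R., Siegmund, D. O., Ji, H., and Li, J. Z. (2010). Detecting simultaneous
changepoints in multiple sequences. \emph{Biometrika} \textbf{97}, 631--645.
\endgroup

\appendix
\section{Appendix}

\subsection{Preliminaries}

The maxima of $Z$ and $G$ have no atoms, so $H(t)$ and $H^*(t)$ are continuous in
$t$ and in $R$. In proving concavity, Theorem~\ref{avg} and
Propositions~\ref{ehr} and~\ref{far}, we may therefore assume that $R$, and hence
$\Sigma$, is nonsingular. Both $H(t)$ and $H^*(t)$ lie between $t$ and $mt$.

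The first lemma collects standard facts about the signed root of the chi-square
deviance. For its upper bound on $\bar F_q$, see also Harremo\"es (2016).

\begin{lemma}\label{marg}
For $x\ge q$ let $a=a(x)=\{x-q-q\log(x/q)\}^{1/2}$. Then
\[
\{1-C(1+a)q^{-1/2}\}\bar\Phi(a)\le\bar F_q(x)\le\bar\Phi(a),\qquad
-\log\bar F_q(x)\le C(1+a^2).
\]
\end{lemma}

\begin{proof}
In the variable $a$, the $\chi^2_q$ density on $x>q$ becomes
$c_q\phi(a)(2q)^{1/2}a/(x-q)$, where $e^{-1/(6q)}\le c_q\le1$ by Stirling's
formula. The inequalities $u-\log(1+u)\le u^2/2$ and $\log(1+u+u^2/2)\le u$ for
$u\ge0$ give $(2q)^{1/2}a\le x-q\le(2q)^{1/2}a+a^2$. The density therefore lies
between $c_q\phi(a)/\{1+a(2q)^{-1/2}\}$ and $\phi(a)$. Integrate, and use
$\phi(a)\le(1+a)\bar\Phi(a)$.
\end{proof}

Fix $i$. For $j\ne i$ put $\sigma_j=(1-r_{ij})^{1/2}$ and write
$U_j=\rho_{ij}U_i+\sigma_jV_j$. The $V_j$ are standard normal vectors independent
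of $U_i$, with $EV_jV_k^T=\beta_{jk}I$, say. Let $\xi_j$ be the first coordinate
of $V_j$, and let $(\zeta_j)$ be an independent centered Gaussian vector with
covariances $\beta_{jk}^2$. The dependence of these objects on $i$ is suppressed.

\begin{lemma}\label{conc}
With $x=\bar F_q^{-1}(t)$ and $b=\bar\Phi^{-1}(t)$,
\begin{align}
H'(t)&=\sum_i\pr\left(2\rho_{ij}\xi_jx^{-1/2}+\sigma_j|V_j|^2x^{-1}\le\sigma_j
\text{ for all }j\ne i\right),\label{dH}\\
H^{*\prime}(t)&=\sum_i\pr\left(2^{1/2}\rho_{ij}\xi_j+\sigma_j\zeta_j\le\sigma_jb
\text{ for all }j\ne i\right).\label{dHs}
\end{align}
Both $H$ and $H^*$ are concave.
\end{lemma}

\begin{proof}
Splitting according to the maximizing index gives
$H'(t)=\sum_i\pr(Z_j\le x\text{ for all }j\mid Z_i=x)$. By rotation invariance we
may take $U_i$ along the first axis, which yields \eqref{dH}. Squaring
$\rho_{jk}=\rho_{ij}\rho_{ik}+\sigma_j\sigma_k\beta_{jk}$ shows that $G$ can be
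realized as $G_j=r_{ij}G_i+2^{1/2}\rho_{ij}\sigma_j\xi_j+\sigma_j^2\zeta_j$, with
$G_i$ independent of $(\xi,\zeta)$. This yields \eqref{dHs}. The events in
\eqref{dHs} increase with $b$. Those in \eqref{dH} increase with $x$, because the
left side of each inequality is a convex function of $x^{-1/2}$ that vanishes at
zero.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

The case $m=1$ is trivial. If $m\ge2$, the condition $\log m\le cq$ forces
$q\ge c^{-1}\log2$, so $\varepsilon$ is as small as we please when $c$ is small.
Let $t$ be the largest number with $H^*(t)\le\alpha$. Then $t\le\alpha$ and
$\pr(\hat p\le\alpha)=H(t)$.

Suppose that $H(t)>K\alpha$ for some $K\in[1,1.1]$, and choose $t'<t$ with
$H(t')=K\alpha$. Proposition~\ref{ehr}, Theorem~\ref{avg} and the concavity of
$H^*$ give
\[
K\alpha\le\frac{\Gamma(K\alpha)(1+C\varepsilon)}{2t'}\int_0^{2t'}H^*(u)\,du
\le\Gamma(K\alpha)(1+C\varepsilon)H^*(t'),
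\]
so that $K\le\Gamma(K\alpha)(1+C\varepsilon)$. For $p\le0.11$ we have
$\lambda(p)\ge1.7$ and $g(p)\ge0.64$, and so $\Gamma(p)\le e^{-0.36}/0.64<1.091$.
This rules out $K=1.1$ when $\varepsilon$ is small. As $p\to0$ we have
$\Gamma(p)\to2/(e\log2)$, which gives the second assertion.\qed

\subsection{Proof of Theorem \ref{avg}}

We use exterior products, with
$\langle u\wedge v,u'\wedge v'\rangle=\langle u,u'\rangle\langle v,v'\rangle
-\langle u,v'\rangle\langle v,u'\rangle$. A subscript $J$ on a matrix denotes a
principal submatrix, and $\adj$ is the adjugate. Put
$\gamma_{ij}=r_{ij}/(3+r_{ij})$. For a triple $J=\{i,j,k\}$ define
\[
\gamma_J=(\gamma_{jk},\gamma_{ki},\gamma_{ij})^T,\qquad
T_J=|\rho_{ij}u_i\wedge u_j+\rho_{jk}u_j\wedge u_k+\rho_{ki}u_k\wedge u_i|^2 .
\]

\begin{lemma}\label{three}
Let $S=\adj(\Sigma_J)$. Then
\[
\text{(a) }\ \gamma_J^TS\one\le T_J,\qquad
\text{(b) }\ (\gamma_J^TS\gamma_J)(\one^TS\one)\le CT_J^2,\qquad
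\text{(c) }\ T_J\le3\det\Sigma_J .
\]
\end{lemma}

\begin{proof}
Take $J=\{1,2,3\}$ and $(x,y,z)=(\rho_{23},\rho_{31},\rho_{12})$. Put
$(d_1,d_2,d_3)=(1-x^2,1-y^2,1-z^2)$, with elementary symmetric functions
$e_1,e_2,e_3$. The entries of $\gamma_J$ are $\gamma_k=1-3/(4-d_k)$. Let
$D=\det R_J$ and $A=\one^TS\one$. Direct expansion gives
\[
(S\one)_k=d_k(e_1-2d_k),\qquad A=4e_2-e_1^2=\det\Sigma_J+2e_3,
\]
\[
D=e_1-2+2xyz,\qquad T_J=A-3D .
\]
Squaring the formula for $D+2-e_1$ also gives $A=4e_3+D(D+4-2e_1)$.

(a) We must show that $\sum_kd_k(e_1-2d_k)/(4-d_k)-D\ge0$. Multiply by
$\prod_k(4-d_k)=64-16e_1+4e_2-e_3$. The sum becomes $16A-24e_3+e_1e_3$, and the
whole expression becomes
\begin{equation}\label{poly}
e_3(40+e_1+D)-16D(e_1-D)-4De_2 .
\end{equation}
Let $\Lambda=(x-yz)(y-zx)(z-xy)$. Expansion gives $D(e_1-D)=2e_3+2\Lambda$. Since
$d_1d_2-D=(z-xy)^2\ge0$, and likewise for the other pairs,
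$De_2=e_3\sum_kD/d_k\le e_1e_3$. Hence \eqref{poly} is at least
\[
e_3(8-3e_1+D)-32\Lambda=2e_3(x^2+y^2+z^2+xyz)-32\Lambda .
\]
This is nonnegative if $\Lambda\le0$, so suppose that $\Lambda>0$.

Changing the sign of a vector $u_k$ changes two of the signs of $x,y,z$, and
affects neither $\Lambda$ nor $xyz$. If $xyz\le0$ we could arrange $x,y,z\le0$,
and then $\Lambda\le0$. We may therefore take $x,y,z>0$. At most one factor of
$\Lambda$ can then be negative, so all three are positive. Multiply the inequality
$(x-yz)(y-zx)\le xy(1-z)^2$ by its two analogues and take square roots. Using
$1+x\ge3(x/4)^{1/3}$, we obtain
\[
\Lambda\le e_3\,\frac{xyz}{(1+x)(1+y)(1+z)}\le\frac4{27}e_3(xyz)^{2/3}
\le\frac4{81}e_3(x^2+y^2+z^2).
\]
Since $128/81<2$, this proves (a).

(b) Let $r=\max(x^2,y^2,z^2)$. The exterior product of $u_1$ with the bivector in
$T_J$ is $x\,u_1\wedge u_2\wedge u_3$. Thus $T_J\ge x^2D$, and by symmetry
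$T_J\ge rD$. It follows that $rA\le4T_J$, and it suffices to prove
$\gamma_J^TS\gamma_J\le Cr^2A$. If $r\le1/2$, this holds because
$A\ge2e_3\ge1/4$ and $\gamma_k\le r$.

For $r>1/2$, label the indices so that $d_3$ is largest. The numbers
$(2d_k)^{1/2}$ are the distances between the matrices $u_ku_k^T$. The triangle
inequality therefore gives $d_3-d_1\le2(d_2d_3)^{1/2}$ and
$d_3-d_2\le2(d_1d_3)^{1/2}$. Also $S_{kk}\le2d_k$ and
$|\gamma_k-\gamma_3|\le d_3-d_k$. In the norm defined by $S$, the vector
$\gamma_J-\gamma_3\one$ thus has length at most $Ce_3^{1/2}\le CA^{1/2}$, while
$\one$ has length $A^{1/2}$. This proves (b).

(c) Regard the $u_k$ as vectors in $\mathbb R^3$. Then $\one^T\Sigma_J^{-1}\one$ is
the squared Frobenius norm of the projection of $I_3$ onto the span of the
matrices $u_ku_k^T$, and so is at most $3$. Hence $T_J\le A\le3\det\Sigma_J$.
\end{proof}

\paragraph{Step 1: reduction.}
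Let $q^{-1/2}\le\eta\le c$, $B=\eta q^{1/2}$ and $b=\bar\Phi^{-1}(t)$. The symbol
$\delta$ stands for a quantity of the form $C(mq)^C\exp(-c\eta^2q)$, with absolute
constants that may change at each appearance. We shall prove that
\begin{equation}\label{goal}
\int_0^tH(u)\,du\le(1+C\eta)\int_0^tH^*(u)\,du+\delta\qquad\text{if }0\le b\le B .
\end{equation}
To see that this suffices, let $L=\log(1/t)$ and recall that
$\log(2mq)=\varepsilon^4q$. If $L\ge C_1\varepsilon^2q$ with $C_1$ large,
Proposition~\ref{far} gives $H\le(1+C/q)H^*$ on $(0,t]$. Otherwise take
$\eta=C_2\varepsilon$. For $C_2$ large we have $b\le(2L)^{1/2}\le B$ and
$\delta\le Ct^2/q$. Since $\int_0^tH^*(u)\,du\ge t^2/2$, the theorem follows from
\eqref{goal}.

\paragraph{Step 2: the interpolation.}
For $0\le a\le B$ and $s\ge0$, define $\theta\in[0,1/2)$ and $y=y(a,s)$ by
\[
a^2=s\theta^2+q\left\{\frac{2\theta}{1-2\theta}+\log(1-2\theta)\right\},\qquad
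y=\frac{q}{1-2\theta}+s\theta .
\]
Then $y(\cdot,0)$ is the inverse of the function in Lemma~\ref{marg}.
Differentiation gives $a\,da=\theta\,dy-\theta^2ds/2$, so that
$\partial_sy=\theta/2$ and $\partial_ay=a/\theta$. Put
\[
v=s+2q,\qquad \nu=s(1-2\theta)+\frac{2q}{1-2\theta} .
\]
We have $(a/\theta)^2=s+2qf(\theta)$, where $f$ is a power series with nonnegative
coefficients and $f(0)=1$. Hence $\theta\le av^{-1/2}\le\eta$. Since also
$\partial_\theta y\ge v$, for fixed $s$ we obtain
\begin{equation}\label{path}
\frac12v^{-1/2}\le\frac\theta a\le v^{-1/2},\qquad
\theta v\le y-q\le2\theta v,\qquad \nu\ge\frac v2,\qquad
\left|\partial_y\log\frac{\theta}{a\nu}\right|\le\frac Cv .
\end{equation}

Take $G$ independent of the data. For $s>0$ let
$\Psi(w)=\pr(s^{1/2}G_k\le w_k\text{ for all }k)$. Subscripts on $\Psi$ denote
partial derivatives, and all of these are evaluated at $w=y\one-Z$. They are
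bounded, which justifies the differentiations and integrations by parts below.
For a set $J$ of distinct indices, $\Psi_J$ is a marginal density times a
conditional probability, so
\begin{equation}\label{dens}
0\le\Psi_J\le s^{-|J|/2}(\det\Sigma_J)^{-1/2}.
\end{equation}
For $J=\{i\}$ the conditional probability depends only on the differences
$w_k-r_{ik}w_i$. This gives the first of the following identities, and
differentiation in $w_j$ gives the second:
\begin{equation}\label{gid}
s\sum_kr_{ik}\Psi_{ik}=-(y-Z_i)\Psi_i,\qquad
s\sum_kr_{ik}\Psi_{ijk}=-(y-Z_i)\Psi_{ij}\quad(j\ne i).
\end{equation}
Let $W_{jk}=\langle U_j,U_k\rangle$ and
$\mathcal D_i=\sum_k\rho_{ik}\langle U_i,\nabla_{U_k}\rangle$. For smooth $h$ with
polynomially bounded derivatives, Gaussian integration by parts gives
\begin{equation}\label{ibp}
E\{(Z_i-q)h\}=E(\mathcal D_ih),\qquad\text{where}\quad
\mathcal D_iW_{jk}=\rho_{ij}W_{ik}+\rho_{ik}W_{ij}.
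\end{equation}
Put $\psi(z)=z-q-2z(y-z)/s$. Taking $h=\Psi_i$ and using \eqref{gid}, we find
\[
\sum_iE\{\psi(Z_i)\Psi_i\}=-2N,\qquad
N=\sum_{i,j}E\{\rho_{ij}(W_{ij}-\rho_{ij}Z_i)\Psi_{ij}\}.
\]

Now consider
\[
P(a,s)=\pr\{\max_k(Z_k+s^{1/2}G_k)>y(a,s)\}=1-E\Psi .
\]
The convex function $\psi$ vanishes at $z_*=q/(1-2\theta)$ and has slope $\nu/s$
there. Thus $(z_*-z)/s\ge-\psi(z)/\nu$ for all $z$. Since $\Psi_i\ge0$,
\begin{equation}\label{deriv}
\partial_sP=\frac12\sum_iE\left\{\left(\frac{y-Z_i}{s}-\theta\right)\Psi_i\right\}
=\frac1{2s}\sum_iE\{(z_*-Z_i)\Psi_i\}\ge\frac N\nu .
\end{equation}

\paragraph{Step 3: two identities for ties.}
Let $\Omega_{ij}=\rho_{ij}U_i\wedge U_j$. Fix $i$, and condition on $Z_i$ and on the
residuals $\tilde U_j=U_j-\rho_{ij}U_i$. Then $u=U_i$ is uniform on a sphere, and
$Z_j=r_{ij}Z_i+2\rho_{ij}\langle u,\tilde U_j\rangle+|\tilde U_j|^2$ is affine in
$u$. Regard $\Psi_i$ as a function $h(u)$. Its spherical Laplacian
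\[
\mathrm{tr}\{(|u|^2I-uu^T)\nabla^2h\}-(q-1)\langle u,\nabla h\rangle
\]
has mean zero. Here $\nabla h=-2\sum_j\rho_{ij}\tilde U_j\Psi_{ij}$ and
$\nabla^2h=4\sum_{j,k}\rho_{ij}\rho_{ik}\tilde U_j\tilde U_k^T\Psi_{ijk}$. Summing
over $i$ gives
\[
(q-1)N=-2\sum_{i,j,k}E\{\langle\Omega_{ij},\Omega_{ik}\rangle\Psi_{ijk}\}.
\]
Use $\Omega_{ji}=-\Omega_{ij}$ and $\partial_y\Psi_{ij}=\sum_k\Psi_{ijk}$, and
complete the square for each triple. This yields the first identity,
\begin{equation}\label{first}
\frac{q-1}{2}N=\sum_{i<j<k}E\{|\Omega_{ij}+\Omega_{jk}+\Omega_{ki}|^2\Psi_{ijk}\}
-\partial_y\sum_{i<j}E\{|\Omega_{ij}|^2\Psi_{ij}\}.
\end{equation}

For the second, let $K_{jk}=2\rho_{jk}W_{jk}+sr_{jk}$, a Stein kernel for
$Z+s^{1/2}G$. If $i\ne j$ and $h$ is a polynomial in $W$, then \eqref{gid} and
\eqref{ibp} give
\[
E[\{(y-q)h-\mathcal D_ih\}\Psi_{ij}]=-\sum_kE(hK_{ik}\Psi_{ijk}).
\]
Apply this with $h=K_{jj}-K_{ij}$, for which
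$\mathcal D_ih=2\rho_{ij}W_{ij}-2r_{ij}Z_i$, and add the same identity with $i$ and
$j$ exchanged. Put
\begin{align*}
\Delta_{ij}&=K_{ii}K_{jj}-K_{ij}^2,\\
M_{ij}&=(y-q)(K_{ii}+K_{jj}-2K_{ij})-2\rho_{ij}\{2W_{ij}-\rho_{ij}(Z_i+Z_j)\}.
\end{align*}
After adding $\partial_yE(\Delta_{ij}\Psi_{ij})$ to both sides, the coefficient of
$\Psi_{ijk}$ on the right is
\[
\Delta_{ij}-(K_{jj}-K_{ij})K_{ik}-(K_{ii}-K_{ij})K_{jk}.
\]
This vanishes for $k\in\{i,j\}$. Otherwise it is the entry indexed by $k$ of
$\adj(K_J)\one$, where $J=\{i,j,k\}$. Multiplying by $\gamma_{ij}$ and summing over
pairs, we obtain
\begin{equation}\label{second}
\sum_{i<j}\gamma_{ij}\{\partial_yE(\Delta_{ij}\Psi_{ij})+E(M_{ij}\Psi_{ij})\}
=\sum_{|J|=3}E\{\gamma_J^T\adj(K_J)\one\,\Psi_J\}.
\end{equation}

\paragraph{Step 4: eliminating the triples.}
Let
\[
\hat\eta=\max_{|J|\le3}\|q^{-1}R_J^{-1/2}W_JR_J^{-1/2}-I\|_{\rm op},\qquad
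\Xi=\hat\eta+\hat\eta^2 .
\]
Each $R_J^{-1/2}W_JR_J^{-1/2}$ is a standard Wishart matrix of order at most three.
Bernstein's inequality for its entries and a union bound give
\begin{equation}\label{iso}
E(\Xi-2\eta)_+\le\delta .
\end{equation}
The matrix $K-v\Sigma$ is twice the entrywise product of $R$ and $W-qR$. By the
Schur product theorem, $K_J=v\Sigma_J^{1/2}(I+X_J)\Sigma_J^{1/2}$ with
$\|X_J\|_{\rm op}\le\hat\eta$. For a triple it follows that
$\adj(K_J)=v^2S^{1/2}\adj(I+X_J)S^{1/2}$, where
$\|\adj(I+X_J)-I\|_{\rm op}\le2\Xi$. Lemma~\ref{three}(a) and (b) now give
\[
\gamma_J^T\adj(K_J)\one\le v^2T_J(1+C\Xi).
\]
On the span of at most three of the $u_k$, the linear map
$u_k\mapsto q^{-1/2}U_k$ has squared singular values within $\hat\eta$ of one.
With the representation of $K_J$ for pairs, this gives
\begin{gather*}
|\Omega_{ij}+\Omega_{jk}+\Omega_{ki}|^2=q^2T_J\{1+O(\Xi)\},\qquad
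|\Omega_{ij}|^2=q^2r_{ij}(1-r_{ij})\{1+O(\Xi)\},\\
\Delta_{ij}=v^2(1-r_{ij}^2)\{1+O(\Xi)\},\qquad
M_{ij}=2v(1-r_{ij})\{y-q+(y-q+1)O(\Xi)\}.
\end{gather*}
For the last estimate we used
\[
2W_{ij}-\rho_{ij}(Z_i+Z_j)=\tfrac12(1-\rho_{ij})|U_i+U_j|^2
-\tfrac12(1+\rho_{ij})|U_i-U_j|^2,
\]
in which both terms on the right equal $q(1-r_{ij})\{1+O(\Xi)\}$. The implied
constants are absolute, however close $R$ is to being singular.

Let $\vartheta=1-C_3\eta$. Combine $q^{-2}$ times \eqref{first} with
$\vartheta v^{-2}$ times \eqref{second}, to get
\begin{align*}
\frac{q-1}{2q^2}N={}&\sum_{|J|=3}E\left[\left\{
\frac{|\Omega_{ij}+\Omega_{jk}+\Omega_{ki}|^2}{q^2}
-\frac{\vartheta\,\gamma_J^T\adj(K_J)\one}{v^2}\right\}\Psi_J\right]\\
&-\partial_y\Pi+\frac{\vartheta}{v^2}\sum_{i<j}\gamma_{ij}E(M_{ij}\Psi_{ij}),
\end{align*}
where
$\Pi=\sum_{i<j}E\{(q^{-2}|\Omega_{ij}|^2-\vartheta v^{-2}\gamma_{ij}\Delta_{ij})\Psi_{ij}\}$.
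The coefficient of $\Psi_J$ is at least $T_J(C_3\eta-C\Xi)$. For a large absolute
$C_3$ this is at least $-CT_J(\Xi-2\eta)_+$. By \eqref{dens} and
Lemma~\ref{three}(c), $T_J\Psi_J\le3s^{-3/2}$. The sum over triples is therefore at
least $-\delta s^{-3/2}$.

For the pairs, note that $r_{ij}-\gamma_{ij}(1+r_{ij})=2\gamma_{ij}$ and
$r_{ij}\le4\gamma_{ij}$. Also $(1-r_{ij})\Psi_{ij}\le1/s$ by \eqref{dens}. Put
$\Pi_0=2\sum_{i<j}\gamma_{ij}(1-r_{ij})E\Psi_{ij}$. Then \eqref{iso} gives
\begin{equation}\label{pi}
0\le\Pi_0\le m^2/s,\qquad|\Pi-\Pi_0|\le C\eta\Pi_0+\delta/s .
\end{equation}
The sum involving $M_{ij}$ is treated in the same way. By \eqref{path},
$(y-q)/v\ge\theta$ and $(y-q+1)/v\le2(1+a)v^{-1/2}$. We conclude that
\begin{equation}\label{key}
\frac{q-1}{2q^2}N\ge-\partial_y\Pi+\{\theta-C\eta(1+a)v^{-1/2}\}\Pi_0
-\delta s^{-3/2}.
\end{equation}

\paragraph{Step 5: integration against the normal density.}
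We have $\partial_y\log\phi(a)=-\theta$, which is what the term $\theta\Pi_0$ in
\eqref{key} offsets. To absorb the errors, we enlarge $\phi$ slightly. For
$a\ge b$ let
\[
\chi(a)=\phi(a)\exp\left\{C_4\eta\int_b^a(1+u)\,du\right\},
\]
and for $a\le B$ let $\omega=\chi(a)\theta/(a\nu)$. Assume $C_4\eta\le1/4$. Then
$\chi(a)\le Ce^{-a^2/4}$, and \eqref{path} gives $\omega\le Cv^{-3/2}e^{-a^2/4}$
together with
\[
\partial_y\log\omega\ge-\theta+\tfrac12C_4\eta(1+a)v^{-1/2}-C/v,\qquad
|\partial_y\log\omega|\le C(1+a)v^{-1/2}.
\]
The constants $C$ do not depend on $C_4$, and $1/v\le\eta v^{-1/2}$. We can
therefore fix $C_4$ so that, by \eqref{pi},
\[
\Pi\,\partial_y\omega+\omega\{\theta-C\eta(1+a)v^{-1/2}\}\Pi_0
\ge-\delta|\partial_y\omega|/s .
\]
By \eqref{deriv}, $\partial_s\int_b^B\chi P\,da\ge\int\omega N\,dy$, where $y$ runs
from $y(b,s)$ to $y(B,s)$. This interval has length at most $2Bv^{1/2}$. Insert
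\eqref{key} and integrate the term $-\omega\,\partial_y\Pi$ by parts. The boundary
term at $a=b$ is $\omega\Pi\ge-\omega\delta/s$. The one at $a=B$ is at most
$\delta v^{-3/2}/s$ in absolute value, because $B^2=\eta^2q$. Since $v\ge s$, we
arrive at
\begin{equation}\label{mono}
\partial_s\int_b^B\chi(a)P(a,s)\,da\ge-\delta s^{-3/2}.
\end{equation}

\paragraph{Step 6: the endpoints.}
As $s\to\infty$ we have $s^{-1/2}y(a,s)\to a$, and so
$P(a,s)\to H^*\{\bar\Phi(a)\}$. At $s=1/q$ we have $y(a,s)\le y(a,0)+1/q$, and
$\min_ks^{1/2}G_k\ge-\eta$ outside an event of probability at most $\delta$. Hence
\[
P(a,1/q)\ge H[\bar F_q\{y(a,0)+1\}]-\delta .
\]
The function $a(x)$ in Lemma~\ref{marg} has derivative $\theta/a\le(2q)^{-1/2}$.
That lemma therefore gives $\bar F_q\{y(a,0)+1\}\ge(1-C\eta)\bar\Phi(a)$ for
$0\le a\le B$. As $H$ is concave and vanishes at zero,
$P(a,1/q)\ge(1-C\eta)H\{\bar\Phi(a)\}-\delta$.

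Integrate \eqref{mono} over $s\ge1/q$, and use $\chi\ge\phi$ and
$\bar\Phi(B)\le\delta$. This gives
\[
(1-C\eta)\int_0^tH(u)\,du\le\int_0^tH^*(u)\,du
+H^*(t)\int_b^\infty(\chi-\phi)\,da+\delta .
\]
The normal hazard rate at $u\ge0$ is at least $(1+u)/3$. Thus
$\chi(a)\le\phi(a)\{t/\bar\Phi(a)\}^{3C_4\eta}$, and
$\int_b^\infty(\chi-\phi)\,da\le C\eta t$. Finally,
$tH^*(t)\le2\int_0^tH^*(u)\,du$ by concavity. This proves \eqref{goal}.\qed

\subsection{Proof of Proposition \ref{ehr}}

Ehrhard's (1983) inequality states that $\Phi^{-1}$ of the standard Gaussian
measure is concave under Minkowski combinations of convex sets. Since $Q^{1/2}$ is
a convex function of the errors, $w\mapsto\Phi^{-1}\{\pr(Q^{1/2}\le w)\}$ is
concave and increasing. The $\chi_q$ density is log-concave, so
$w\mapsto-\log\bar F_q(w^2)$ is convex and increasing, and its inverse is concave.
By composition, $z(l)=\bar\Phi^{-1}\{H(e^{-l})\}$ is concave for $l>0$.

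Let $p=H(t)$, $\lambda=\lambda(p)$ and $\kappa=tH'(t)/H(t)$. By Lemma~\ref{conc},
$0\le\kappa\le1$. The slope of $z$ at $l=\log(1/t)$ is $\kappa/\lambda$. Let
$X+\log2$ be a standard exponential variable, so that $te^{-X}$ is uniform on
$(0,2t)$. The tangent bound for $z$ and the inequality $(\log\bar\Phi)''\ge-1$ give
\[
\frac1{2t}\int_0^{2t}H(u)\,du\ge E\bar\Phi\{\bar\Phi^{-1}(p)+\kappa X/\lambda\}
\ge pE\exp\left(-\kappa X-\frac{\kappa^2X^2}{2\lambda^2}\right).
\]
We have $Ee^{-\kappa X}=2^\kappa/(1+\kappa)$. Under the law tilted by
$e^{-\kappa X}$, the mean of $\kappa X^2$ is
\[
\frac{\kappa}{(1+\kappa)^2}+\kappa\left(\frac1{1+\kappa}-\log2\right)^2
\le0.25+0.05 .
\]
Here the second term is at most $0.307^2/2$ for $\kappa\le1/2$, and at most
$0.194^2$ otherwise. By Jensen's inequality under the tilted law, the average of
$H$ is at least $pe^{g(p)\kappa}/(1+\kappa)$. Since $g(p)>0$, the maximum of
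$(1+\kappa)e^{-g(p)\kappa}$ over real $\kappa$ is $\Gamma(p)$.\qed

\subsection{Proof of Proposition \ref{far}}

Since $H\le mH^*$, we may assume that $L$ exceeds a large absolute constant. By
Lemma~\ref{marg}, $x=\bar F_q^{-1}(t)$ then exceeds $q$, and $a=a(x)$ satisfies
$a^2\ge cL$ and $a\le\bar\Phi^{-1}(t)$. Put $2h=a-(x-q)/(2x)^{1/2}$ and
$l=\log(x/q)$. We have $a^2=q(e^l-1-l)$ and $(x-q)^2/(2x)=q(\cosh l-1)$. Therefore
\[
2h\ge\frac a2\cdot\frac{\sinh l-l}{e^l-1-l}\ge ca\min(1,l)\ge ca\min(1,aq^{-1/2}),
\]
and $h^2\ge c\min(L,L^2/q)$.

Fix $i$. For each $j$, the inequalities $|V_j|^2\ge q-(2q)^{1/2}h$ and
$\zeta_j\le h$ each fail with probability at most $e^{-h^2/2}$. The first bound is
Lemma~1 of Laurent and Massart (2000). When all these inequalities hold, the
$i$th event in \eqref{dH} implies
\[
2^{1/2}\rho_{ij}\xi_j\le\sigma_j\frac{x-|V_j|^2}{(2x)^{1/2}}\le\sigma_j(a-h)
\qquad(j\ne i),
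\]
and hence implies the $i$th event in \eqref{dHs}. Thus
\[
H'(t)\le H^{*\prime}(t)+2m^2\exp\{-c\min(L,L^2/q)\}.
\]
The last term decreases as $t$ decreases. Integrate over $(0,t)$ and use
$t\le H^*(t)$.\qed

\subsection{Proof of Proposition \ref{examples}}

Let $\mu=(2\log m)^{1/2}$, so that $q^{1/2}=o(\mu^2)$ and $\mu=o(q^{1/2})$. The
maximum of $m$ independent standard normal variables is $\mu+o_p(1)$. For $a$ of
order $\mu$, Lemma~\ref{marg} and a Taylor expansion give
\begin{equation}\label{cf}
\bar F_q^{-1}\{\bar\Phi(a)\}=q+(2q)^{1/2}a+\tfrac23a^2+o(\mu^2).
\end{equation}
If all off-diagonal entries of $\Sigma$ equal a fixed $r\in[0,1)$, then
$\max_kG_k=(1-r)^{1/2}\mu+O_p(1)$. At any fixed level, the normal-score critical
value is then
\begin{equation}\label{crit}
q+\{2q(1-r)\}^{1/2}\mu+\tfrac23(1-r)\mu^2+o(\mu^2).
\end{equation}

(i) Write $U_k=2^{-1/2}(X_0+X_k)$, with independent standard normal vectors
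$X_0,\ldots,X_m$. As $\theta\to0$,
\begin{align*}
\log E(e^{\theta Z_k}\mid X_0)
&=-\frac q2\log(1-\theta)+\frac{|X_0|^2\theta}{2(1-\theta)}\\
&=q\{\theta+\tfrac34\theta^2+\tfrac23\theta^3+O(\theta^4)\}+O_p(q^{1/2}\theta).
\end{align*}
Markov's inequality for $\sum_ke^{\theta Z_k}$, conditionally on $X_0$ and with
$\theta=\mu(3q/2)^{-1/2}$, gives
\[
Q\le q+(3q/2)^{1/2}\mu+\tfrac49\mu^2+o_p(\mu^2).
\]
In \eqref{crit} with $r=1/4$, the term linear in $\mu$ is the same and the
coefficient of $\mu^2$ is $1/2>4/9$. The size thus tends to zero at every fixed
level.

(ii) By \eqref{cf}, $Q=q+(2q)^{1/2}\mu+\frac23\mu^2+o_p(\mu^2)$, while the critical
value is $q+(2q)^{1/2}\mu+o(\mu^2)$.

(iii) Here $r=1/2$, so \eqref{crit} equals $q+q^{1/2}\mu+\frac13\mu^2+o(\mu^2)$.
Applying \eqref{cf} with $q/2$ degrees of freedom gives
$Q=q+q^{1/2}\mu+\frac23\mu^2+o_p(\mu^2)$. The size thus tends to one at every fixed
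level.\qed

\end{document}
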